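# THE EXACT CONVERGENCE THRESHOLD OF REWEIGHTED SUM-PRODUCT ALGORITHMS OVER GENERAL ALPHABETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reweighted sum-product algorithms approximate the marginals of a Markov random field by passing messages that are adjusted by edge weights. This paper asks which weights make the parallel updates converge for all potentials. On a $\Delta$-regular graph with common weight $\rho\le 2/\Delta$, the fixed point is unique and locally stable. We prove that global convergence has a different threshold: on every such graph, the updates converge for all finite alphabets and all potentials if and only if $\rho\le 1/(\Delta-1)$. Sufficiency follows from a convex Lyapunov function built from Rényi divergences, and extends to irregular graphs and arbitrary damping. For large degrees, neither damping nor a restriction to three states improves the threshold to first order. Whenever $\rho\Delta$ exceeds one by a fixed margin and $\rho$ is small, we construct a single three-state model that oscillates forever under every damping sequence.

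**Index terms:** Markov random field; reweighted sum-product; convex free energy; damping; Rényi divergence.

## 1. INTRODUCTION

Computing marginals in a graphical model with cycles is intractable in general, and message-passing algorithms are a standard way to approximate them. The *reweighted sum-product* algorithms [3, 4] attach a weight to each edge. Suitable weights make the underlying variational problem convex, so that there is one fixed point however strong the interactions are [3, 5]. Uniqueness, however, does not say whether the updates find that point.

Roosta and Wainwright [1] proved convergence of the homogeneous binary recursion on $\Delta$-regular graphs for $\rho\Delta\le2$, at every interaction strength. For inhomogeneous models they gave a contraction condition in the spirit of [6, 7], which was developed further in [2]. As the interactions grow, the coefficient in [1] tends to $1+\rho(\Delta-2)$. Hence no weight satisfies that condition for all potentials when $\Delta\ge3$.

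Guarantees for arbitrary potentials are known in other settings. Weiss [8] treated ordinary sum-product on a single cycle. Sequential updates converge for nonnegative counting numbers [9], which here means $\rho\Delta\le1$, and for weights arising from monotonic chains [10]. Modified algorithms minimize convex free energies [11, 12]. Grim and Felzenszwalb [13] also use the weight $1/(\Delta-1)$, but they discard the reverse message and discount the others, which gives a contraction with different fixed points.

For the original parallel updates, Globerson and Jaakkola [11] observed oscillations that damping always removed in their experiments, and they related this to an argument of Heskes [9]. For ordinary Gaussian belief propagation, by contrast, a unique fixed point can be linearly unstable under every damping [14].

The main contribution of this paper is the exact threshold $1/(\Delta-1)$ for the original updates over general alphabets. The failures that we exhibit just above it are invisible to linearization, since they coexist with a unique and locally stable fixed point.

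Section 2 fixes notation. Section 3 states the three main theorems and then proves them in order. Section 4 concludes with open questions.

## 2. BACKGROUND

### 2.1. Graphical models

Let $G=(V,E)$ be a finite simple graph without isolated vertices, and let $N(s)$ denote the neighbors of $s$. Each variable $x_s$ takes values in a finite alphabet, and

$$p(x)\propto\exp\Big\{\sum_{s\in V}\theta_s(x_s)+\sum_{(s,t)\in E}\theta_{st}(x_s,x_t)\Big\},$$

where all potentials are finite. Each edge has a weight $\rho_{st}=\rho_{ts}\in(0,1]$. We write $\psi_{st}=\theta_{st}/\rho_{st}$, and call $d_s=\sum_{t\in N(s)}\rho_{st}$ the *weighted degree* of $s$.

### 2.2. Reweighted sum-product message-passing

Let $z_{ts}(x_s)$ be the logarithm of the message from $t$ to $s$. Define

$$h_s(z)=\theta_s+\sum_{t\in N(s)}\rho_{st}z_{ts},\qquad \lambda_{ts}(z)=h_t(z)-z_{st},$$

$$f_{ts}(\ell)(x_s)=\log\sum_{x_t}e^{\psi_{st}(x_s,x_t)+\ell(x_t)},\qquad F_{ts}(z)=f_{ts}(\lambda_{ts}(z)).$$

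A *damping sequence* consists of numbers $\alpha_k\in(0,1]$ with $\sum_k\alpha_k=\infty$. The updates are

$$z^{k+1}=(1-\alpha_k)z^k+\alpha_kF(z^k),\tag{1}$$

and taking every $\alpha_k=1$ gives the undamped algorithm. The approximate marginals are $\tau_s\propto e^{h_s}$.

We write $\equiv$ for equality up to an additive constant in each message. Fixed points and convergence are understood in this sense. Modulo constants $F$ has bounded range, so a fixed point exists by Brouwer's theorem. At a fixed point, the distribution $\tau_{st}\propto e^{\psi_{st}+\lambda_{st}+\lambda_{ts}}$ has marginals $\tau_s$ and $\tau_t$.

Any initialization can be absorbed into the potentials. Moving each $\rho_{st}z^0_{ts}$ from $\theta_{st}$ to $\theta_s$ turns $z^k-z^0$ into the trajectory started from uniform messages, and leaves the $\tau_s$ unchanged.

If all $d_s\le2$, the reweighted entropy is strictly concave [5, Corollary 1], so the fixed point is unique. It is also locally stable. Indeed, in any inner-product space, with $\bar v=\sum_t\rho_{st}v_t$,

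$$\sum_t\rho_{st}\|\bar v-v_t\|^2=\sum_t\rho_{st}\|v_t\|^2-(2-d_s)\|\bar v\|^2.\tag{2}$$

At the fixed point, the derivative of $f_{ts}$ is a conditional expectation under $\tau_{st}$. Hence, in the norm $(\sum\rho_{st}\operatorname{Var}_{\tau_s}z_{ts})^{1/2}$, the Jacobian of $F$ has norm at most $c_*<1$, the largest maximal correlation of the distributions $\tau_{st}$.

## 3. CONVERGENCE ANALYSIS

### 3.1. Statement of main results

Our first result places no restriction on the potentials or the alphabets.

**Theorem 1.** *Suppose that*

$$\max_{s\in V}d_s\le 1+\min_{(s,t)\in E}\rho_{st}.\tag{3}$$

*Then the fixed point is unique, and the updates (1) converge to it for every initialization and every damping sequence.*

By Section 2.2, the error eventually shrinks by a factor $1-\alpha_k(1-c_*-o(1))$ per step. The next result gives a converse.

**Theorem 2.** *Suppose that $d_s-\rho_{st}>1$ for all $s$ and all $t\in N(s)$. Then there is a model on $G$, with $3|N(s)|$ states at each vertex $s$, and a nonempty open set of initializations from which the undamped approximate marginals fail to converge at every vertex.*

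**Corollary 3.** *Let $G$ be any $\Delta$-regular graph with common weight $\rho$. The undamped updates converge for all finite alphabets, potentials and initializations if and only if*

$$\rho(\Delta-1)\le1.$$

For example, the threshold on a toroidal square lattice with $n$ vertices is $1/3$, although uniqueness holds up to $1/2$. The usual spanning-tree weight $(n-1)/(2n)$ fails on a model with twelve states.

One might hope to restore convergence by damping, or by keeping the alphabet small. For large degrees, even the two together do not change the first-order threshold.

**Theorem 4.** *For every $\kappa>1$ and $q\ge3$ there is $\rho_0>0$ with the following property. Whenever $\rho\le\rho_0$ and $\rho\Delta\ge\kappa$, there are a $q$-state model on a $\Delta$-regular graph with common weight $\rho$, a vertex $s$ and a state $x$ such that, from uniform messages and under every damping sequence, the iterates satisfy*

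$$\liminf_k\tau^k_s(x)<0.01,\qquad\limsup_k\tau^k_s(x)>0.99.$$

The model does not depend on the damping sequence, so adaptive choices of $\alpha_k$ are covered. Three states cannot be reduced to two. Binary messages are scalars modulo constants and each $f_{ts}$ is a strict contraction, so (2) excludes such an example when $\rho\Delta\le2$.

### 3.2. Proof of Theorem 1

Put $\gamma=\min\rho_{st}$. If $\gamma=1$, then all degrees are at most two and each $F_{ts}$ depends on at most one message. Each $f_{ts}$ strictly contracts the seminorm $\max-\min$ by Birkhoff's theorem [15], and the claim follows.

From now on let $\gamma<1$, and set

$$p=\frac1{1-\gamma},\qquad e_s=1+\gamma-d_s\ge0,\qquad A(v)=\log\sum_xe^{v(x)}.$$

We work with unnormalized messages and add an auxiliary vector $\ell_{ts}(x_t)$ for each directed edge. The set

$$\mathcal C=\{(z,\ell):f_{ts}(\ell_{ts})\le z_{ts}\text{ for all }(t,s)\}$$

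is convex, and the map $\Phi(z,\ell)=(F(z),\lambda(z))$ sends it into itself. Write $z'=F(z)$, $h=h(z)$ and $h'=h(z')$. Our Lyapunov function is

$$\Psi=\frac1p\sum_{(t,s)}\rho_{st}V_{ts}+\sum_se_s\big[A(h_s)+A(h_s')\big],\qquad V_{ts}=A\big(p[h_t'-\gamma z_{st}'-\gamma\ell_{ts}]\big),$$

where the first sum runs over directed edges.

**Lemma 5.** *The function $\Psi$ is convex, and $\Psi\circ\Phi\le\Psi$ on $\mathcal C$. If equality holds at $(z,\ell)$, then $f(\ell)=z$ and $\ell\equiv\lambda(F(z))$.*

*Proof.* Each coordinate of $z'$ is convex in $z$. These coordinates enter $h'_t$ and $h'_t-\gamma z'_{st}$ with nonnegative coefficients, because $\rho_{st}\ge\gamma$. Since $A$ is convex and increasing, $\Psi$ is convex.

Let $z''=F(z')$, $\lambda'=\lambda(z')$, $r=z''-z$ and $R_{ts}=A(h_s+pr_{ts})$. We prove one inequality on edges and two at vertices.

On an edge, the positive numbers

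$$\pi(j\mid i)=\exp\{\psi_{st}(i,j)+\ell_{ts}(j)-z_{ts}(i)\}$$

have sum at most one over $j$. Jensen's inequality gives

$$e^{pr_{ts}(i)}=\Big(\sum_j\pi(j\mid i)e^{\lambda'_{ts}(j)-\ell_{ts}(j)}\Big)^p\le\sum_j\pi(j\mid i)e^{p(\lambda'_{ts}(j)-\ell_{ts}(j))}.$$

Multiply by $e^{h_s(i)}$ and sum over $i$. Since $\sum_ie^{h_s(i)}\pi(j\mid i)=e^{z'_{st}(j)+\ell_{ts}(j)}$ and $p-1=p\gamma$, we obtain

$$R_{ts}\le V_{ts}.\tag{4}$$

This is an unnormalized form of the data-processing inequality for the Rényi divergence of order $p$ [16]. As $p>1$, equality forces every $\pi(\cdot\mid i)$ to sum to one and $\lambda'_{ts}-\ell_{ts}$ to be constant.

At a vertex, $h_s(z'')=h_s+\sum_u\rho_{us}r_{us}$. Therefore

$$V_{st}\circ\Phi=A\Big(h_s+p\sum_u\big(\rho_{us}-\gamma\mathbf 1[u=t]\big)r_{us}\Big).$$

The coefficients $\rho_{us}-\gamma\mathbf 1[u=t]$ are nonnegative and sum to $1-e_s$. Also $d_s/p\le1-\gamma^2<1$. With $R_s=\sum_u\rho_{us}R_{us}$, convexity of $A$ gives

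$$V_{st}\circ\Phi\le R_s-\gamma R_{ts}+e_sA(h_s),\qquad A(h_s(z''))\le \frac{R_s}p+\Big(1-\frac{d_s}p\Big)A(h_s).$$

Substituting these bounds and using $d_s-\gamma+e_s=1$, we find

$$\Psi\circ\Phi\le\sum_s\Big(\frac{R_s}p+e_s\big[A(h_s)+A(h'_s)\big]\Big)=\Psi-\frac1p\sum_{(t,s)}\rho_{st}(V_{ts}-R_{ts}).$$

The remaining claims follow from (4) and its equality case. □

**Lemma 6.** *The function $\Psi$ is unchanged when one constant is added to both $z_{ts}$ and $\ell_{ts}$. Modulo these shifts, its sublevel sets in $\mathcal C$ are compact. If $z^*$ is any fixed point, then the minimizers of $\Psi$ on $\mathcal C$ are exactly the pairs with $\ell\equiv\lambda(z^*)$ and $z=f(\ell)$. In particular, the fixed point is unique.*

*Proof.* Let $\tau$ be the distributions at $z^*$. We write $\doteq$ for equality up to a term independent of $(z,\ell)$. The Gibbs variational identity gives

$$A(v)\doteq\langle\tau_s,v\rangle+K_s(v),\qquad\langle\tau_s,f_{ts}(v)\rangle\doteq\langle\tau_t,v\rangle+K_{ts}(v).$$

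Here $K_s(v)$ is the Kullback–Leibler divergence of $\tau_s$ from the distribution proportional to $e^v$. Likewise, $K_{ts}(v)$ is the $\tau_s$-average over $i$ of the divergence of $\tau_{st}(\cdot\mid i)$ from the distribution proportional to $e^{\psi_{st}(i,\cdot)+v}$. Thus $K_{ts}$ is coercive modulo constants and vanishes exactly when $v\equiv\lambda_{ts}(z^*)$.

Apply the first identity to every term of $\Psi$, and let $\mathcal K\ge0$ collect the resulting divergences. Since $\sum_s\rho_{st}z'_{st}=h'_t-\theta_t$,

$$\Psi\doteq\mathcal K+\sum_t\langle\tau_t,h'_t+e_th_t\rangle-\gamma\sum_{(t,s)}\rho_{st}\langle\tau_t,\ell_{ts}\rangle.$$

The second identity gives

$$\sum_s\langle\tau_s,h'_s\rangle\doteq\sum_t(d_t-1)\langle\tau_t,h_t\rangle+\sum_{(t,s)}\rho_{st}K_{ts}(\lambda_{ts}(z)),$$

$$-\sum_{(t,s)}\rho_{st}\langle\tau_t,\ell_{ts}\rangle\doteq-\sum_s\langle\tau_s,h_s\rangle+\sum_{(t,s)}\rho_{st}\big[K_{ts}(\ell_{ts})+\langle\tau_s,z_{ts}-f_{ts}(\ell_{ts})\rangle\big].$$

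The total coefficient of $\langle\tau_t,h_t\rangle$ is $d_t-1+e_t-\gamma=0$. Hence

$$\Psi\doteq\mathcal K+\sum_{(t,s)}\rho_{st}\Big[K_{ts}(\lambda_{ts}(z))+\gamma K_{ts}(\ell_{ts})+\gamma\langle\tau_s,z_{ts}-f_{ts}(\ell_{ts})\rangle\Big].$$

Every term is nonnegative on $\mathcal C$, is invariant under the shifts, and vanishes at the stated pairs. The last two terms give compactness and exclude other minimizers. Finally, every minimizer has $z\equiv z^*$, and $\Psi$ does not depend on the choice of $z^*$. This proves uniqueness. □

We can now prove Theorem 1. Choose $\ell^0$ so negative that $(z^0,\ell^0)\in\mathcal C$, and set

$$(z^{k+1},\ell^{k+1})=(1-\alpha_k)(z^k,\ell^k)+\alpha_k\Phi(z^k,\ell^k).$$

The first component follows (1). By convexity, step $k$ lowers $\Psi$ by at least $\alpha_k(\Psi-\Psi\circ\Phi)(z^k,\ell^k)$. This gap is continuous and invariant under the shifts of Lemma 6. Since $\sum\alpha_k=\infty$, it vanishes at some limit point $(z,\ell)$ of the iterates modulo shifts.

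Lemma 5 gives $z=f(\ell)\equiv F(F(z))$. Thus $(z,F(z))$ is a fixed point of the model lifted to the bipartite double cover of $G$, a standard device for parallel updates (see [17]). The cover also satisfies (3), so its fixed point is unique and $z\equiv F(z)\equiv z^*$. The limit point is therefore a minimizer. It follows that $\Psi$ decreases to its minimum along the whole sequence, and Lemma 6 gives $z^k\to z^*$. □

### 3.3. Proof of Theorem 2

Let $a=\min(d_s-\rho_{st})>1$, let $\Delta$ be the maximum degree, and let $\beta$ be large. A state of $s$ is a pair $(u,\sigma)\in N(s)\times\mathbb Z_3$. We say that it *points* at $u$ and has *phase* $\sigma$. Put $\theta_s=0$, and define $\psi_{st}$ as follows.

- If the two states point at each other, then $\psi_{st}=0$.
- If exactly one points along the edge, and it has phase $\sigma$, then $\psi_{st}=0$ when the other has phase $\sigma+1$, and $\psi_{st}=-\beta$ otherwise.
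- If neither points along the edge, then $\psi_{st}=-2\beta$.

Let $Z_\sigma$ be the open set of messages of the form

$$z_{ts}(u,\sigma')\equiv-\beta\,\mathbf 1[u\ne t,\ \sigma'\ne\sigma]+e_{ts}(u,\sigma'),$$

where $|e_{ts}(t,\sigma+1)|<3\Delta+3$ and $|e_{ts}|<1$ at all other states. We claim that $F(Z_\sigma)\subset Z_{\sigma+1}$.

For $z\in Z_\sigma$, the definitions give

$$\lambda_{ts}(u,\sigma')=-\beta\big(d_t-\rho_{ut}-\mathbf 1[u\ne s]\big)\mathbf 1[\sigma'\ne\sigma]+O(1).$$

On states of phase $\sigma$ we have $|\lambda_{ts}|\le\Delta+1$. On the other phases, $\lambda_{ts}\le-(a-1)\beta+O(1)$, and this improves to $-a\beta+O(1)$ when $u=s$. Subtract the constant $\lambda_{ts}(s,\sigma)$ from $F_{ts}(z)$, and consider a state $(u,\sigma')$ of $s$.

Suppose first that $u\ne t$. The state $(s,\sigma)$ of $t$ contributes the exponent $-\beta\mathbf 1[\sigma'\ne\sigma+1]$. Every other exponent is at most $-\min(a,2)\beta+O(1)$. The new message is therefore $-\beta\mathbf 1[\sigma'\ne\sigma+1]+o(1)$ as $\beta\to\infty$.

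Suppose next that $u=t$. The state $(s,\sigma)$ contributes the exponent $0$, and states of other phases are negligible. The remaining states $(v,\sigma)$ are negligible unless $\sigma'=\sigma+2$. The new message is therefore $o(1)$, except at that phase, where it lies between $0$ and $\log\Delta+2(\Delta+1)+o(1)$.

These estimates are uniform on $Z_\sigma$, which proves the claim for large $\beta$. On $Z_\sigma$, every $\tau_s$ gives phase $\sigma$ probability $1-o(1)$. The approximate marginals thus rotate through the three phases forever. □

### 3.4. Proof of Theorem 4

We first build a ring of scalar messages around which a pulse circulates. The pulse crosses a long path, is amplified, and fills a queue. The queue drains slowly, and when it empties a detector overshoots and launches the next pulse. The weights of this ring cannot be realized by a binary model. In the last step we use the third state to realize them.

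Fix a rational $b\in(0,1/100]$ with $1+3b\le\kappa$. Constants in $O(\cdot)$ depend only on $b$, and all estimates are uniform in the damping sequence.

**Step 1: a calculus for damping.** We call $t_k=\sum_{i<k}\alpha_i$ *time*, and $\sum_k\alpha_kg(k)$ the *mass* of a sequence $g$. Its *target* $g^+$ is defined by

$$g(k+1)=(1-\alpha_k)g(k)+\alpha_kg^+(k).$$

Let $Ug$ be the sequence with initial value $0$ and target $g$. The operator $U$ preserves nonnegativity, does not increase the supremum norm, and preserves the mass of a nonnegative sequence of finite mass. Power series in $U$ are well defined, because $(U^jg)(k)=0$ for $j>k$.

Let $|g|\le1$, $k\ge N$ and $0<v<1$. Then

$$|(U^jg)(k)|\le\frac{(t_k-t_N)^j}{j!}\quad\text{if $g$ vanishes before $N$},\tag{5}$$

$$|(U^jg)(k)|\le\frac{e^{-v(t_k-t_N)}}{(1-v)^j}\quad\text{if }|g(i)|\le\prod_{N\le l<i}(1-\alpha_l)\text{ for }N\le i\le k.\tag{6}$$

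For (5), iterate the bound $|(Ug)(k)|\le\sum_{i<k}\alpha_i|g(i)|$. For (6), dominate $|g|$ by the sequence $E$ with $E(N)=1$ and $E^+=(1-v)E$, which satisfies $UE\le E/(1-v)$.

**Step 2: an overshoot that survives all damping.** Let $\nu$ range over the four numbers $\pm i\sqrt b$, $\pm i\sqrt{2b}$. Define $c_\nu\ne0$ by the partial fraction expansion

$$J(U):=-\frac{(1+2b)U^2}{(1+bU^2)(1+2bU^2)}=\sum_\nu\frac{c_\nu U}{1-\nu U}.$$

Since $J$ has a double zero at infinity, $\sum c_\nu/\nu=\sum c_\nu/\nu^2=0$.

**Lemma 7.** *There is $c\in(0,1)$, depending only on $b$, with the following property. Suppose that*

$$\xi^+=0,\qquad\eta^+=\xi,\qquad\zeta_\nu^+=\nu\zeta_\nu+\eta,$$

*with initial values $0\le\xi_0\le\eta_0\le1$ and $\zeta_\nu(0)=1/(1-\nu)$. Put $Y=\sum c_\nu\zeta_\nu$. Then the indices with $t_k\le1/c$ and $Y(k)\ge5c$ satisfy $\sum\alpha_k\ge c$.*

*Proof.* The sequence $w_\nu=\zeta_\nu+\eta/\nu+\xi/\nu^2$ satisfies $w_\nu^+=\nu w_\nu$, and $Y=\sum c_\nu w_\nu$. In particular, $Y(k)=O(e^{-t_k/2})$. Moreover,

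$$w_\nu(0)=\frac{\nu^2+(1-\nu)(\eta_0\nu+\xi_0)}{\nu^2(1-\nu)}.$$

The numerator has degree at most two and equals $1$ at $\nu=1$. It therefore cannot vanish at all four values of $\nu$.

Consider $I_j=\sum c_\nu w_\nu(0)(1-\nu)^{-j}$. The two conjugate pairs of numbers $1-\nu$ are nonreal and have different moduli. The dominant pair with a nonzero coefficient makes $I_j$ positive for some $j\ge1$. By compactness of the set of $(\xi_0,\eta_0)$, there are $j_0$ and $c_0>0$ such that $I_j\ge c_0$ always holds for some $j\le j_0$.

Telescoping gives $\sum_{i\ge k}\alpha_iw_\nu(i)=w_\nu(k)/(1-\nu)$. Hence

$$c_0\le I_j=\sum_{k_1\le\dots\le k_j}\alpha_{k_1}\cdots\alpha_{k_j}Y(k_j)\le\sum_k\alpha_k(1+t_k)^{j_0}\max(Y(k),0).$$

If the conclusion failed along a sequence $c\to0$, the uniform exponential bound on $Y$ would force the right side to tend to zero. □

**Step 3: the scalar network.** Let $L$ be a large perfect square, and put $\varepsilon=2^{-\sqrt L}$ and $\delta=c\varepsilon$. Let $m$ be the least integer with

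$$Q:=\frac{4b\varepsilon\delta}{3L}(1+b)^m\ge L^4.$$

Then $m=O(\sqrt L)$ and $Q\le2L^4$. Put $\delta'=2\delta/(m+2)$. The notation $o(\cdot)$ now refers to $L\to\infty$.

The nodes are $P_0,\dots,P_L$, $B_0,\dots,B_m$, $T$, $S$ and $D$. A link $X\to X'$ carries a scalar message $x$ into $X'$ and a scalar message $y$ into $X$. The field $h_X$ is a constant $\theta_X$ plus the weighted sum of the messages into $X$. There are three types of link, where $[\,\cdot\,]$ denotes clipping to $[0,\delta]$:

| Type | $x^+$ | $y^+$ |
|---|---|---|
| rigid | $h_X-y$ | $h_{X'}-x$ |
| valve | $\min(h_X-y,0)$ | $\max(h_{X'}-x,0)$ |
| switch | $-[h_X-y]$ | $-[h_{X'}-x]$ |

The links are as follows, where $w\in(0,\varepsilon^3]$ will be fixed in Step 6:

| Link | Type | Weight of $x$ | Weight of $y$ |
|---|---|---|---|
| $P_j\to P_{j+1}$ | rigid | $1/4$ ($1/2$ if $j=L-1$) | $1/4$ ($1/2$ if $j=0$) |
| $P_L\to B_0$ | valve | $b$ | $b$ |
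| $B_{j-1}\to B_j$ | valve | $1+b$ | $b$ |
| $B_m\to T$ | rigid | $1+b-\varepsilon$ | $\varepsilon^3$ |
| $T\to S$ | valve | $\varepsilon^3$ | $\varepsilon$ |
| $T\to D$ | rigid | $1+2b$ | $\varepsilon^3$ |
| $D\to P_0$ | switch | $\varepsilon$ | $w$ |

The node $B_0$ also has a rigid loop, that is, one message $x$ of weight $1$ with $x^+=h_{B_0}-x$.

The *rest state* has field $-\delta'$ at each $P_j$, field $-(j+2)\delta'$ at $B_j$, field $-2\delta$ at $T$ and $D$, and field $-1-2\delta$ at $S$. At rest, each rigid message is half the common field, each valve has $x=h_X$ and $y=0$, and the switch has $x=y=0$. We choose the $\theta_X$ to produce these fields, which makes the rest state an equilibrium. The network starts at rest, except that the switch has $x=-\delta$.

**Lemma 8.** *For large $L$ there is $e_0>0$ such that the following holds under any damping sequence, even if errors of size at most $e_0$ are added to all targets. The messages are bounded by a constant depending only on $b$ and $L$, and $h_{P_j}\le-\delta'/2$ at all times. Each of the inequalities $h_D\ge\delta$ and $h_D\le-\delta$ holds infinitely often.*

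Steps 4 and 5 prove this lemma by induction on $k$. There are two induction hypotheses. The first is that the messages on the three links at $T$ have so far been at most $1/\varepsilon$ in absolute value. The second is that each valve into a node $B_j$ has been *open*, meaning that $h_X-y$ and $h_{X'}-x$ are negative. We choose $e_0$ last, so that its effect on each formula below is $O(\varepsilon^2)$.

**Step 4: reduction to a queue.** Let $H_X$ be the deviation of $h_X$ from rest. Up to errors, the forward message of the switch is $-\delta r$, where $r(0)=1$ and $r^+=[h_D-y]/\delta\in[0,1]$. We have $r^+=0$ when $H_D\le\delta/2$, in which case we call the switch *off*. We have $r^+=1$ when $H_D\ge4\delta$.

*The path.* The linear recursion for the messages on the path has spectral radius less than one. To see this, add the identities (2) at the $P_j$, halving those at the two ends. An eigenvector whose eigenvalue has modulus at least one must then have all $H_{P_j}=0$. Starting at $P_0$, this forces its messages to vanish one after another. Hence bounded inputs and errors have bounded effects.

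On a rigid link, the deviations from rest satisfy, up to errors,

$$(1-U^2)x=UH_X-U^2H_{X'},\tag{7}$$

and symmetrically for $y$. This is the elimination underlying the Ihara–Bass formula [18]. Let $\mathsf W$ be the transition matrix of the reflecting simple random walk on $\{0,\dots,L\}$, and let $\mathbf e$ be the coordinate vector at $P_0$. Apart from errors, the vector $H$ of path fields satisfies

$$\big(1-\tfrac12U\mathsf W-\tfrac12U^2\big)H=-\varepsilon\delta(1-U^2)r\,\mathbf e.$$

The eigenvalues of $\mathsf W$ are $\cos(\pi j/L)$ for $0\le j\le L$. Let $\mu_j\in[1/2,1]$ be the positive root of $2\mu^2-\mu\cos(\pi j/L)-1=0$. On the $j$th eigenspace, the operator on the left is $(1-\mu_jU)(1+\mu_{L-j}U)$. The identity $1-\mu_j=(1-\cos(\pi j/L))\,\mu_j/(2\mu_j+1)$ gives

$$\frac{j^2}{2L^2}\le1-\mu_j\le\frac{2j^2}{L^2}.\tag{8}$$

The factors involving $\mu_0=1$ cancel against $1-U^2$. Expanding in eigenvectors therefore gives $H_{P_j}=O(L^5\varepsilon\delta)=o(\delta')$. Cramer's rule gives

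$$H_{P_L}=-\frac{2\varepsilon\delta}{3L}U^L\Pi(U)r,\qquad\Pi(U)=\prod_{j=1}^L\frac{1-\mu_j^2}{1-\mu_j^2U^2}.$$

The constant is found at $U=1$, where only the eigenspace $j=0$ contributes, with gain $\frac43\cdot\frac1{2L}$.

*The amplifier.* While the valves are open, $H_{B_0}=bU(1+U)H_{P_L}$ and $H_{B_j}=(1+b)UH_{B_{j-1}}$. The feedback from $T$ adds only $O(\varepsilon^2)$ at $B_m$. All these deviations are thus nonpositive up to $O(\varepsilon^2)$, so $h_X-y<0$ on each valve. The quantity $h_{X'}-x$ equals $-\delta'+o(\delta')$ on the first valve, and $-\delta'+bUH_{B_{j-1}}+O(\varepsilon^2)$ on the others. Hence the valves stay open, and

$$H_{B_m}=-\tfrac12QU^{L+m+1}(1+U)\Pi(U)r+O(\varepsilon^2).$$

*The pulse.* Define

$$f=\frac{(1+b-\varepsilon)\,Q\,U^{L+m+2}(1+U)\Pi(U)}{2(1+bU^2)}\,r,\qquad f_D=\frac{(1+2b)U}{1+2bU^2}\,f,$$

$$\varphi=\frac U{1+U}\,f,\qquad g=QU^{L+m+3}(1+\mu_1U)\Pi(U)r.$$

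If $(1-\mu_1^2U^2)^{-1}$ is divided by $1+bU^2$, or by $(1+bU^2)(1+2bU^2)$, its coefficient of $U^{2j}$ remains between $\mu_1^{2j}/2$ and $2\mu_1^{2j}$. This holds because $\mu_1\ge1/2$ and $(1-4b)^{-1}(1-8b)^{-1}<3/2$. Consequently

$$f\ge0,\qquad0\le\varphi\le Uf=O(g),\qquad0\le g=O(f_D),\qquad g^+\ge\mu_1g.\tag{9}$$

The last inequality holds because the series defining $g$ is $U/(1-\mu_1U)$ times a series with nonnegative coefficients.

By (8), the series defining $f$ and $g$ are $O(Q)$ when evaluated at $U=(1-1/(4L^2))^{-1}$. Both are divisible by $U^L$. Thus (5) and (6) give two estimates for any index $N$.

- *Delay.* The values of $r$ from index $N$ on contribute $O(Q(e/4)^L)$ to $f$ and $g$ during the next $L/4$ units of time.
- *Decay.* The values of $r$ before $N$ contribute $O(Qe^{-(t_k-t_N)/(4L^2)})$ to $f(k)$ and $g(k)$ for $k\ge N$. The same bound covers the values of $r$ in any further period during which the switch stays off.

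*The queue.* On the link $T\to S$, put $\xi=y$, $\eta=-2\delta-x$ and $n=\min(\eta,1)$. Then $\xi,\eta\ge-O(\varepsilon)$, and

$$\xi^+=\eta-n+O(\varepsilon^2),\qquad\eta^+=\xi-H_T+\chi+O(\varepsilon^2),$$

where $0\le\chi\le\max(H_T,0)$. Therefore $(1-U^2)\xi=-U^2H_T-Un+U^2\chi+O(\varepsilon^2)$. Combining this with (7) on the link $B_m\to T$ gives

$$(1+bU^2)H_T=(1+b-\varepsilon)UH_{B_m}-\varepsilon Un+\varepsilon U^2\chi+O(\varepsilon^2).$$

Since $f\ge0$ and $|n|\le1$, induction on $k$ yields $\chi=O(\varepsilon)$ and $H_T=-f+O(\varepsilon)$. Using (7) on the link $T\to D$ as well, we arrive at

$$\xi^+=\max(\eta-1,0)+O(\varepsilon^2),\qquad\eta^+=\xi+f+O(\varepsilon),\tag{10}$$

$$H_D=-f_D+\varepsilon J(U)n+O(\varepsilon^2).\tag{11}$$

On the two rigid links at $T$, the message $x$ can be read off from the field that it enters, and $y$ is an average of past values of $h_{X'}-x$. These messages are therefore $O(Q+\sup|\xi|)$. To close the induction, it suffices to show that $\xi$ and $\eta$ remain $O(QL^2)$.

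Finally, put $\Sigma=\xi+\eta$ and $\sigma=\eta-\xi-\varphi$. Since $f=\varphi^++\varphi$, equation (10) gives

$$\Sigma^+-\Sigma=f-n+O(\varepsilon),\qquad\sigma^+=\min(\xi+\varphi,\,1-\sigma)+O(\varepsilon).\tag{12}$$

In particular, the distance from $\sigma$ to $[0,1]$ grows by at most $O(\varepsilon)$ per unit of time.

**Step 5: each pulse launches another.** Call an index $M$ *armed* if both of the following hold.

1. The sequence $r$ has mass at least $c/2$ during the $2L^{3/4}$ units of time before $M$.
2. The numbers $|\xi(M)|$, $|\eta(M)|$ and $g(M)$ are at most $\sqrt\varepsilon$, and $|n|\le\sqrt\varepsilon$ during the preceding $\sqrt L$ units of time.

The first index with $t_M\ge L^{3/4}$ is armed. Condition 1 follows from $r(k)\ge\prod_{i<k}(1-\alpha_i)$. Condition 2 follows from the delay estimate and (10).

Now let $M$ be any armed index. Write $t=t_k-t_M$ and $W=L^{9/4}$. We follow the trajectory to the next armed index.

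*The switch is off for $t\le2W$.* As long as $g$ has not exceeded $\sqrt\varepsilon$, we have $Uf=O(\sqrt\varepsilon)$ and $(\eta-Uf)^+=\xi+O(\varepsilon)$. By (10), the sequences $\xi$, $\eta$ and $n$ then stay $O(\sqrt\varepsilon)$. By condition 2 and (6) with $v=1/2$, this gives $J(U)n=o(1)$, and so $H_D\le o(\varepsilon)$.

Once $g$ has exceeded $\sqrt\varepsilon$, (8) and (9) give $g\ge\sqrt\varepsilon\,e^{-O(L^{1/4})}$ for the rest of this period. Then $f_D/\varepsilon\to\infty$, and (11) gives $H_D<0$.

*The queue fills.* The part of $r$ in condition 1 contributes mass at least $cQ/4$ to $f$. By the delay and decay estimates, all but $o(1)$ of this mass arrives during $0\le t<W$. By (12), $\Sigma\ge cQ/5$ for $W\le t\le L^3$. Hence $\eta=(\Sigma+\sigma+\varphi)/2>1$ throughout that period.

*The queue drains.* Let $N$ be the first index with $t\ge W$ and $\eta<1$. From $t=2W$ through index $N$, the input $n$ has been equal to one for at least $W-1$ units of time. Thus $J(U)n=-1/(1+b)+o(1)$, and the switch remains off.

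By the decay estimate, $f$ has mass $O(QL^2)$ between $M$ and $N$. Equation (12) now shows that $N$ is finite, that $\xi,\eta=O(QL^2)$, and that

$$L^3<t_N-t_M=O(QL^2).$$

*The detector overshoots.* Let $M'$ be the first index with $t_{M'}\ge t_N+L^{3/4}$. From $N$ to $M'$, the delay and decay estimates give $f,g=O(\varepsilon^2)$.

At index $N$ we have $\eta<1$ and $\sigma\ge-o(1)$. So $(\xi,\eta)$ is within $o(1)$ of a pair with $0\le\xi_0\le\eta_0\le1$. The map $(\xi,\eta)\mapsto(\max(\eta-1,0),\xi)$ is nonexpansive in the supremum norm. By (10), the pair $(\xi,\eta)$ therefore stays within $o(1)$ of the trajectory of Lemma 7, started at $N$, until $M'$.

At index $N$ we also have $U(1-\nu U)^{-1}n=1/(1-\nu)+o(1)$. It follows that $J(U)n=Y+o(1)$ between $N$ and $M'$. By Lemma 7 and (11), $H_D\ge4\delta$ on a set of indices with $\sum\alpha_k\ge c$, all within time $1/c$ of $N$. On this set $r^+=1$. Hence $r$ has mass at least $c-o(1)$ between $N$ and $M'$, which is condition 1 at $M'$.

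After a bounded time, $\eta$ remains below one. Then (10) makes $\xi$ and $\eta$ decay exponentially, and they are $O(\varepsilon)$ from time $t_N+L^{3/4}/2$ until $M'$. This gives condition 2, so $M'$ is armed.

Each such cycle contains an index with $h_D\le-\delta$ and an index with $h_D\ge\delta$. The bound $\xi,\eta=O(QL^2)$ holds throughout. This closes the induction and proves Lemma 8.

**Step 6: realization on a graph.** Replace each node by a class of vertices, each link by a biregular bipartite graph, and the loop by a regular graph on $B_0$. At each vertex, the total weight of the edges of a link is its tabulated weight, with one exception. For $1\le j\le L-1$, a vertex of $P_j$ is *split*: its edges to $P_{j+1}$ form two groups, labeled $1$ and $2$, each of total weight $1/4$.

For a link $X\to X'$, the ratio of class sizes $|X'|/|X|$ must equal the total weight at a vertex of $X$ divided by that at a vertex of $X'$. These ratios must multiply to one around the ring:

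$$2^{L-1}\Big(\frac b{1+b}\Big)^m\frac{\varepsilon^3}{1+b-\varepsilon}\cdot\frac{\varepsilon^3}{1+2b}\cdot\frac w\varepsilon=1.$$

This determines a rational $w=2^{-L+O(\sqrt L)}$, which is at most $\varepsilon^3$ for large $L$. The factor $2^{L-1}$, which makes this possible, comes from the splitting.

All the weights are integer multiples of some $\rho_1>0$. Represent each unit $\rho_1$ by $\lfloor\rho_1/\rho\rfloor$ edges of weight $\rho$. This preserves the ratios, and the required simple graphs exist once the class sizes are scaled up. It multiplies all weights by a common factor that is at most one and tends to one as $\rho\to0$.

Take the alphabet $\{0,\dots,q-1\}$. Each edge reads one bit from each endpoint. At an ordinary vertex the bit is $\mathbf 1[x=1]$. At a split vertex, the edges from $P_{j-1}$ read $\mathbf 1[x\in\{1,2\}]$, and the edges labeled $i$ read $\mathbf 1[x=i]$.

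The node potential in class $X$ is $\beta\theta_X\mathbf 1[x=1]$, or $\beta\theta_X\mathbf 1[x\in\{1,2\}]$ at a split vertex. If $u$ and $v$ are the bits at the tail and head of a link, set

$$\psi/\beta=\begin{cases}-\Lambda\,\mathbf 1[u\ne v]&\text{on rigid links and the loop},\\-\Lambda\,\mathbf 1[u=0,\ v=1]&\text{on valves},\\-\delta uv&\text{on the switch}.\end{cases}$$

Here $\Lambda$ exceeds, by at least one, the bounds on $|h_X-y|$ and $|h_{X'}-x|$ supplied by Lemma 8.

Consider messages equal to $\beta$ times a scalar times the receiver's bit, with one scalar for each link and direction. The updates preserve this form modulo constants. We initialize the scalars as in Step 3.

At a split vertex, states $1$ and $2$ each see just one group of labeled edges. Both therefore have field $\beta h_{P_j}$, computed with the tabulated weights up to the common factor above. The other states have field zero. As long as $h_{P_j}<0$, the maximum of $\lambda/\beta$ over the states with bit $0$ is zero. Its maximum over the states with bit $1$ is the field minus the reverse message. The same is true at ordinary vertices.

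Replacing log-sum-exp by a maximum now gives exactly the link rules of Step 3, with error at most $(\log q)/\beta$. Since the scalars are bounded, the rounding of the weights adds an error that tends to zero with $\rho$, uniformly in $\beta$. Choose $\rho_0$ small and $\beta$ large enough that the total error is below $e_0$ and the fields change by less than $\delta'/4$. By induction on $k$, Lemma 8 then applies to the whole trajectory. For large $\beta$, it gives the stated oscillation of $\tau_s(1)$ at every vertex $s$ of class $D$.

Every weighted degree is at most $1+3b\le\rho\Delta$, so every degree is at most $\Delta$. Embed the graph in a $\Delta$-regular graph and put zero potentials on the new vertices and edges. The new edges carry constant messages and have no effect. Finally, absorb the initialization into the potentials as in Section 2.2. □

## 4. CONCLUSION

We have determined the common weights for which the parallel reweighted sum-product algorithm converges on every model over a regular graph. The threshold $1/(\Delta-1)$ lies strictly below the convexity threshold $2/\Delta$ for all $\Delta\ge3$. For large degrees it remains the first-order threshold with three states and arbitrary damping.

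Several questions remain. Theorem 4 uses very large graphs, a specified initialization, and one damping factor shared by all edges at each step. It does not decide whether damping can raise the threshold for a fixed small degree. We also do not know the smallest alphabet that attains the threshold for a given $\Delta$. Finally, for irregular graphs or unequal weights, there is a gap between the hypotheses of Theorems 1 and 2.
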